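# Rational Phase Diagrams for Regularized Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with logarithmic loss, the minimax regret of a smooth $d$-parameter class with bounded weights grows as $(d/2)\log T$. The coefficient changes when the weights are unbounded and are penalized by $\varepsilon\|\mathbf w\|^2$ with $\varepsilon=T^{-\alpha}$. Its dependence on $\alpha$ has been computed for logistic-like regression with features uniform in a ball.

We determine the general law. Consider any continuous semialgebraic score function, such as a ReLU network of any architecture, followed by the logistic function and an arbitrarily small label noise. We prove that the average fixed design regularized minimax regret is $\lambda(\alpha)\log T+O(\log\log T)$, uniformly for $0\le\alpha\le\infty$. The function $\lambda$ is continuous, nondecreasing and eventually constant, and it consists of finitely many linear pieces with rational coefficients. Conversely, every such function occurs, up to an additive constant.

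Without label noise, the law holds for logistic regression with any semialgebraic feature map, and for every score function when $\alpha$ is small. Some restriction is necessary, since we construct a noiseless class whose coefficient is irrational. The proofs use the preparation theorem of real geometry, Newton polygons and chaining.

## I. Introduction

A central aim of regret analysis under logarithmic loss is to find the coefficient of $\log T$. For regular models with a compact parameter set it is half the number of parameters [1]. Drmota, Jacquet, Wu and Szpankowski [2] showed that for logistic regression with unbounded weights it increases linearly with the exponent of the regularization parameter. They proposed this computation as the first step towards an analytic learning theory. We ask what such a theory can say about all algebraically defined classes at once. Does the coefficient exist? Is it always piecewise linear, with finitely many phase transitions? Which phase diagrams are possible?

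The game is as follows. A learner knows the features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$. In round $t$ it assigns probabilities to the two values of a label $y_t\in\{-1,1\}$, and it pays minus the logarithm of the probability of the value that nature reveals. It competes with experts $h_{\mathbf w}$, $\mathbf w\in\mathbb R^d$, which give the label $+1$ probability

$$h_{\mathbf w}(\mathbf x)=\eta+(1-2\eta)\,p(f_{\mathbf w}(\mathbf x)),\qquad p(s)=\frac1{1+e^{-s}}. \tag{1}$$

We call $f$ the *score* and $\eta\in[0,1/2)$ the *label noise*. Let $P_{\mathbf w}(y^T)$ be the corresponding product probability.

Following [2], we charge expert $\mathbf w$ an extra loss $\varepsilon\|\mathbf w\|^2$. The minimax regret against the worst label sequence is then the logarithm of a regularized Shtarkov sum [2], [3], [4]. We study its average over i.i.d. features:

$$S^\varepsilon=\sum_{y^T}\sup_{\mathbf w\in\mathbb R^d}P_{\mathbf w}(y^T)e^{-\varepsilon\|\mathbf w\|^2},\qquad \bar r_T^{\,\varepsilon}=\mathbb E\log S^\varepsilon. \tag{2}$$

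A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. We assume throughout that:

- $\mathcal X\subset\mathbb R^m$ is compact, semialgebraic and equal to the closure of its interior;
- the features have a density on $\mathcal X$ that lies between two positive constants;
- $f:\mathbb R^d\times\mathcal X\to\mathbb R$ is continuous and semialgebraic.

Linear scores, low-rank matrix and tensor models, and networks built from sums, products, ReLU units and max-pooling all qualify. No identifiability, convexity or differentiability is required. The set $\mathcal X$ may be disconnected. Features on a sphere, for example, are handled by composing the score with the radial projection of the faces of a cube.

### A. Related Work

For $f_{\mathbf w}(\mathbf x)=\langle\mathbf w,\mathbf x\rangle$, $\eta=0$, $d\ge3$ and features uniform in the ball, [2] obtained the coefficient $d/2+(d-2)\alpha/4$ for $\alpha\le1/2$. Drmota, Jacquet and Szpankowski [5] extended this to $\alpha<2$ and to other links, including probit. Saturation for larger weights was studied in [6]. These papers treat linear scores, and [2], [5] rely on the rotational symmetry of the features. For arbitrary designs, Qian, Rakhlin and Zhivotovskiy [7] bounded the logistic regret by $O(d\log T)$. Chardon, Pathak and Zhivotovskiy [8] sharpened this to $\log\sum_{j\le d}\binom Tj$. The Fisher volume of a logistic design was investigated by Dowty [9].

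The closest precedent for a general law is Watanabe's singular learning theory [10]. There, the Bayesian redundancy at one fixed source in a compact analytic model is a rational multiple of $\log T$. Minimax regret involves all experts and all label sequences, and with unbounded weights it can be governed by experts that escape to infinity as $T$ grows.

Metric entropy was related to average redundancy by Haussler and Opper [11]. It was related to worst-case regret, by chaining, in [12], [13]. For definable classes, o-minimality gives upper bounds on entropy [14]. Maříková and Walsberg [15] proved that the Hausdorff dimension of a definable metric space lies in the field of powers of the structure. We need exact packing exponents, jointly in the resolution and the weight radius, for a metric given by an integral. Our integration lemma is a variant of the method of Comte, Lion and Rolin [16]. The cusps in our examples are classical in estimation theory [17].

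### B. Summary of Contributions

Theorem 1 proves the piecewise linear rational law, uniformly from constant regularization down to $\varepsilon=0$. Theorem 2 shows that it imposes exactly the right restrictions on the shape of a phase diagram. Theorem 3 shows that the law is false for general noiseless classes.

The error term $O(\log\log T)$ is the one obtained in [2], [5] for a hard constraint on the weights. For their particular models those papers also find the constant term of the regularized regret, which we do not attempt.

## II. Main Results

Constants $C,c>0$ may depend on the model and may change from line to line, and $T$ is always large. For a set $A$ of experts we write $S(A)=\sum_{y^T}\sup_{\mathbf w\in A}P_{\mathbf w}(y^T)$. We write $S_R=S(\mathcal B_R)$ for the ball $\mathcal B_R=\{\|\mathbf w\|\le R\}$. Three elementary properties will be used repeatedly.

**(P1)** Adding a design point multiplies $S(A)$ by a factor between $1$ and $2$.

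**(P2)** Suppose every expert in $A'$ agrees with some expert in $A$ to within $C/T$ at all design points. Then $S(A')\le e^{2C}S(A)$. To see this, expand $\prod_t(P_{\mathbf w}(y_t)+C/T)$ and apply (P1) to each term.

**(P3)** If $A'$ is finite, then for any map $\mathbf u\mapsto\mathbf v(\mathbf u)$ from $A'$ to $A$ and any $\tau$,

$$S(A')\le e^\tau S(A)+\sum_{\mathbf u\in A'}P_{\mathbf u}\{P_{\mathbf u}>e^\tau P_{\mathbf v(\mathbf u)}\}.$$

The next lemma, proved in Appendix A, says that weights of polynomial size suffice.

**Lemma 1.** *For every design, $S_\infty\le CT^{2d}$. Moreover, there is a constant $C_0$ such that $S_\infty\le CS_{T^{C_0}}$ with probability at least $1-1/T$.*

A *rational diagram* is a continuous nondecreasing function on $[0,\infty]$ made of finitely many affine pieces with rational coefficients, the last of which is constant. Its breakpoints are therefore rational.

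Let $[s]_K=\max(-K,\min(s,K))$ and define

$$\rho_K(\mathbf u,\mathbf v)^2=\int_{\mathcal X}\big([f_{\mathbf u}(\mathbf x)]_K-[f_{\mathbf v}(\mathbf x)]_K\big)^2d\mathbf x .$$

Let $N(T,R,K)$ be the largest size of a subset of $\mathcal B_R$ whose distinct elements satisfy $\rho_K^2>1/T$.

**Theorem 1.** *Let $\varepsilon=T^{-\alpha}$, where $\alpha=\infty$ means $\varepsilon=0$.*

(i) *If $\eta>0$, there is a rational diagram $\lambda$ such that, uniformly for $\alpha\in[0,\infty]$,*

$$\bar r_T^{\,\varepsilon}=\lambda(\alpha)\log T+O(\log\log T). \tag{3}$$

*For finite $\alpha$ and all sufficiently large constants $R_0,K_0$,*

$$\lambda(\alpha)=\lim_{T\to\infty}\frac{\log N(T,R_0T^{\alpha/2},K_0)}{\log T}. \tag{4}$$

*In particular, $\lambda$ depends neither on $\eta$ nor on the density of the features.*

(ii) *If $\eta=0$ and $f_{\mathbf w}(\mathbf x)=\langle\mathbf w,\mathbf z(\mathbf x)\rangle$ for a continuous semialgebraic feature map $\mathbf z$, then (3) holds uniformly for $\alpha\in[0,\infty]$ with some rational diagram $\lambda$.*

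(iii) *If $\eta=0$ and $f$ is arbitrary, the right side of (3), with $\lambda$ from (i), is a lower bound for all $\alpha$. There is $\alpha_*>0$ such that (3) holds uniformly for $\alpha\le\alpha_*$. If $f$ is bounded, it holds uniformly for all $\alpha$.*

We first reduce the theorem to a hard constraint. Call a function $\Lambda$ on $[0,\infty)^2$ a *fan function* if it is continuous, nondecreasing in each variable, and linear with rational coefficients on each of finitely many sectors. A fan function is Lipschitz. We shall find one such that, for every fixed $A$,

$$\mathbb E\log S_R=\Lambda(\log T,\log R)+O(\log\log T),\qquad R_0\le R\le T^A. \tag{5}$$

In case (iii) with unbounded $f$, the upper bound in (5) is claimed only for small $A$.

The inequalities

$$e^{-\varepsilon R_1^2}S_{R_1}\le S^\varepsilon\le S_{R_2}+e^{-\varepsilon R_2^2}S_\infty$$

of [2, Lemma 1] hold for any class. With Lemma 1 they give, for $R=T^{\min(\alpha/2,C_0)}$,

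$$\mathbb E\log S_{R_0R}-O(1)\le\bar r_T^{\,\varepsilon}\le\mathbb E\log S_{R\log T}+O(1).$$

In cases (i) and (ii), Lemma 1 and (5) also show that $\Lambda(1,b)$ is constant for $b\ge C_0$. Thus (5) implies Theorem 1 with $\lambda(\alpha)=\Lambda(1,\alpha/2)$. It also gives the same law for the classical regret with $\|\mathbf w\|\le R$.

The remaining two theorems describe the reach of this law.

**Theorem 2.** *Let $\psi$ be a rational diagram. For every sufficiently large rational $c$, there is a bounded score $f$, with $m=1$, for which (3) holds with $\lambda=\psi+c$ for every $\eta\in[0,1/2)$.*

There can therefore be any finite number of phase transitions, at any positive rational locations. The diagram need not be concave, and it can resume growing after a plateau.

**Theorem 3.** *There are a score $f$ and a rational number $\lambda_1$ such that, for $\eta=0$ and $\varepsilon=0$,*

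$$\lim_{T\to\infty}\frac{\bar r_T^{\,0}}{\log T}=\lambda_1+\frac32-\frac{\sqrt2}4 .$$

## III. Proof of Theorem 1(i) and (iii)

The plan is as follows. We express $N$, up to logarithmic factors, through three nested integrals, and replace each integral by a semialgebraic function. A Newton polygon then yields the exponents. Finally we compare the Shtarkov sum with $N$. The first two steps use the following lemmas, proved in Appendix B.

**Lemma 2.** *Let $H(\mathbf a)\ge3$ and $g(\mathbf a,\mathbf s)$ be semialgebraic. Suppose that $0\le g\le H$, that $g=0$ for $\|\mathbf s\|>H$, and that $\int g\,d\mathbf s\ge1/H$. Then some semialgebraic function $G(\mathbf a)$ satisfies*

$$G\le\int g\,d\mathbf s\le G\log^CH.$$

**Lemma 3.** *Let $n(a,b,\kappa)$ be nondecreasing in each variable. Let $\Phi>0$ be semialgebraic, and set $\varphi(a,b,\kappa)=\log\Phi(e^a,e^b,e^\kappa)$ and $E=C\log(a+b+\kappa)$. Suppose that*

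$$n(a-E,b,\kappa)-E\le\varphi(a,b,\kappa)\le n(a,b,\kappa)+E,$$

*each inequality holding whenever its arguments exceed some constant. Then there is a fan function $\Lambda$ such that, for all large $a,b,\kappa$,*

$$n(a,b,\kappa)=\Lambda(a,b)+O(\kappa+\log(a+b)).$$

We also need a polynomial modulus of continuity. For $s\ge2$,

$$|f_{\mathbf u}(\mathbf x)-f_{\mathbf v}(\mathbf x')|\le1/s\quad\text{if }\mathbf u,\mathbf v\in\mathcal B_s\text{ and }\|(\mathbf u,\mathbf x)-(\mathbf v,\mathbf x')\|\le s^{-C}. \tag{6}$$

Indeed, the largest admissible distance, capped at $1$, is a positive, monotone, semialgebraic function of $s$. It is therefore bounded below by a power of $s$.

### A: The packing numbers

**Proposition 1.** *There is a fan function $\Lambda$ such that, for all large $T,R,K$,*

$$\log N(T,R,K)=\Lambda(\log T,\log R)+O(\log K+\log\log(TR)).$$

*Proof.* Put $\delta=T^{-1/2}$ and $H=(TRK)^C$. Apply Lemma 2 to the integral $\rho_K(\mathbf u,\mathbf v)^2+\delta^2$. Write $\mathbf u\sim\mathbf v$ when the resulting function $G$ is at most $5\delta^2$. This relation is semialgebraic in $(\mathbf u,\mathbf v,T,R,K)$, and

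$$\rho_K(\mathbf u,\mathbf v)\le2\delta\ \Longrightarrow\ \mathbf u\sim\mathbf v\ \Longrightarrow\ \rho_K(\mathbf u,\mathbf v)\le\delta':=\delta\log^CH.$$

Define

$$V(\mathbf u)=\operatorname{vol}\{\mathbf v\in\mathcal B_R:\mathbf u\sim\mathbf v\},\qquad Z=\int_{\mathcal B_R}\frac{d\mathbf u}{V(\mathbf u)}\ge1 .$$

By (6), every $\rho_K$-ball of radius $\delta$ in $\mathcal B_R$ has volume at least $H^{-C}$. Two further applications of Lemma 2 therefore give a semialgebraic $\Phi(T,R,K)$ that equals $Z$ up to a factor $\log^{\pm C}H$.

A maximum packing is a $\delta$-net. It partitions $\mathcal B_R$ into $N(T,R,K)$ measurable sets of diameter at most $2\delta$, each contributing at most $1$ to $Z$. Hence $Z\le N(T,R,K)$.

In the other direction, fix $\mathbf w\in\mathcal B_R$ and let $D_j\subset\mathcal B_R$ be the $\rho_K$-ball of radius $j\delta'$ about $\mathbf w$. These balls have volumes between $H^{-C}$ and $H^C$. So $\operatorname{vol}D_{j+1}\le2\operatorname{vol}D_j$ for some $1\le j\le C\log H$. Since $V\le\operatorname{vol}D_{j+1}$ on $D_j$, the set $D_j$ contributes at least $1/2$ to $Z$. Centers more than $2C\delta'\log H$ apart give disjoint sets. Therefore

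$$N(T/\log^CH,R,K)\le2Z.$$

Lemma 3, applied to $n=\log N$, completes the proof. □

From now on $R_0\le R\le T^A$, and $\Lambda$ stands for $\Lambda(\log T,\log R)$.

### B: The lower bound

Take a packing $\mathbf w_1,\dots,\mathbf w_n$ with $n=N(T/\log^2T,R,K_0)\le T^C$. For every $\eta\in[0,1/2)$,

$$|h_{\mathbf u}-h_{\mathbf v}|\ge c\,\big|[f_{\mathbf u}]_{K_0}-[f_{\mathbf v}]_{K_0}\big|.$$

The Hellinger affinity of Bernoulli laws with parameters $h,h'$ is at most $1-(h-h')^2/4$. Hence, for $i\ne j$,

$$\mathbb E\sum_{y^T}\min(P_{\mathbf w_i},P_{\mathbf w_j})\le e^{-c\log^2T}.$$

A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. By Markov's inequality, $S_R\ge n/2$ with probability at least $1-1/T$. Since always $S_R\ge1$, Proposition 1 gives the lower bound in (5).

### C: The upper bound

By (P2) we may replace $f$ by $[f]_K$ with $K=\log T$. For two such experts, let $\zeta=\log(P_{\mathbf u}(y)/P_{\mathbf v}(y))$ be the log-likelihood ratio of one observation $(\mathbf x,y)$. Then $|\zeta|\le|[f_{\mathbf u}]_K-[f_{\mathbf v}]_K|$.

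We claim that, for some constant $B\ge1$,

$$\mathbf u,\mathbf v\in\mathcal B_R,\quad\rho_K(\mathbf u,\mathbf v)^2\le1/T\quad\Longrightarrow\quad|\zeta|\le B\text{ everywhere}. \tag{7}$$

This is immediate if $\eta>0$ or $f$ is bounded. In the remaining case, suppose the clipped scores differ by more than $2$ at $\mathbf x$. By (6) they differ by more than $1$ on the part of $\mathcal X$ within distance $R^{-C}$ of $\mathbf x$.

For $r\le1/2$, the part of $\mathcal X$ within distance $r$ of any of its points contains a ball of radius $r^C$. Indeed, the best uniform radius is semialgebraic in $r$, and it is positive because $\mathcal X$ is compact with dense interior. Thus $\rho_K^2\ge R^{-C}$, which exceeds $1/T$ when $A$ is small. This proves (7) in all the cases required.

Let $L$ be the least integer with $e^{2^L}\ge T$. For $0\le j\le L$, let $A_j$ be a maximum packing of $\mathcal B_R$ at squared distance $e^{-2^j}/T$. By (6), there is a set $A_{L+1}\subset\mathcal B_R$ of size at most $T^C$ that approximates all scores uniformly within $1/T$. Proposition 1 and the Lipschitz property of the fan function give

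$$|A_j|\le n_0e^{C2^j}\quad(0\le j\le L+1),\qquad n_0:=e^\Lambda\log^CT.$$

For $\mathbf u\in A_{j+1}$, choose $\mathbf v\in A_j$ with $\rho_K(\mathbf u,\mathbf v)^2\le e^{-2^j}/T$. Let $\mathbb E_{\mathbf u}$ and $\mathbb P_{\mathbf u}$ refer to random features with labels drawn from expert $\mathbf u$. Then $\mathbb E_{\mathbf u}\zeta^2\le Ce^{-2^j}/T$. By (7), also

$$\mathbb E_{\mathbf u}\zeta=\mathbb E_{\mathbf u}(e^{-\zeta}-1+\zeta)\le C\,\mathbb E_{\mathbf u}\zeta^2.$$

For $s=2^{j-1}/B$ we obtain

$$\mathbb E_{\mathbf u}e^{s\zeta}\le1+s\,\mathbb E_{\mathbf u}\zeta+s^2e^{sB}\,\mathbb E_{\mathbf u}\zeta^2\le1+C/T.$$

Consequently, for a large constant $\tau$ independent of $j$,

$$\mathbb P_{\mathbf u}\{P_{\mathbf u}(y^T)>e^\tau P_{\mathbf v}(y^T)\}\le Ce^{-s\tau}\le Cn_0/|A_{j+1}|.$$

Property (P3) now yields $\mathbb ES(A_{j+1})\le e^\tau\,\mathbb ES(A_j)+Cn_0$. There are only $O(\log\log T)$ steps, and $S(A_0)\le Cn_0$. Using (P2) once more,

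$$\mathbb ES_R\le e^\Lambda\log^CT. \tag{8}$$

Jensen's inequality gives the upper bound in (5). This proves parts (i) and (iii).

## IV. Proof of Theorem 1(ii)

For noiseless logistic regression, (7) can fail when $R$ is large. We use convexity instead. We first find a deterministic integral for the expected Shtarkov sum, and then show that this expectation is not produced by rare designs.

By the Lipschitz property of fan functions, we may work with the cube $W=[-R,R]^d$ in place of $\mathcal B_R$. Put $\mathbf z_t=\mathbf z(\mathbf x_t)$ for $t\le T$, and append the $d$ vectors $\mathbf z_{T+i}=\mathbf e_i/R$. By (P1) this changes $S(W)$ by a bounded factor.

Let $\ell=\log(TR)$, and write $\approx$ for equality up to a factor $\ell^{\pm C}$. Define

$$\mathbf H_K(\mathbf w)=\sum_{t\le T+d}\mathbf 1\{|\langle\mathbf w,\mathbf z_t\rangle|\le K\}\,\mathbf z_t\otimes\mathbf z_t,\qquad J=\int_W\sqrt{\det\mathbf H_1(\mathbf w)}\,d\mathbf w .$$

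For $\mathbf w\in W$, put $\mathbf a_t=\mathbf z_t\mathbf 1\{|\langle\mathbf w,\mathbf z_t\rangle|\le1\}$. Let $\theta(s)=s^2$ for $|s|\le1$ and $\theta(s)=2|s|-1$ otherwise. Then

$$O_{\mathbf w}=\Big\{\mathbf v:\sum_{t\le T+d}\mathbb E\,\theta(\langle\mathbf v,\mathbf a_t\rangle)\le1\Big\}$$

is a symmetric convex body. It lies in $W$ and contains a ball of radius $cT^{-1/2}$. The next two lemmas are proved in Appendix C.

**Lemma 4.** *For every design, $S(W)\approx J$.*

**Lemma 5.** *For $\mathbf w\in W$, we have $c\le\operatorname{vol}(O_{\mathbf w})\,\mathbb E\sqrt{\det\mathbf H_1(\mathbf w)}\le C$.*

### A: The expected Shtarkov sum

The two lemmas give

$$\mathbb ES(W)\approx\int_W\frac{d\mathbf w}{\operatorname{vol}(O_{\mathbf w})}. \tag{9}$$

This takes the place of the Fisher information integral of [2]. The linear part of $\theta$ accounts for directions about which only a few design points carry information.

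Since $\theta$ is convex, multiplying the sum that defines $O_{\mathbf w}$ by a factor in $[1/s,s]$ changes the volume by a factor in $[s^{-d},s^d]$. We may therefore replace the feature density by a constant.

Apply Lemma 2 to $1+\sum_t\mathbb E\theta(\langle\mathbf v,\mathbf a_t\rangle)$, obtaining $G$. The semialgebraic set $\{\mathbf v\in W:G\le2\}$ lies between $O_{\mathbf w}$ and $\ell^CO_{\mathbf w}$. Two more applications of Lemma 2 give $\mathbb ES(W)\approx\Phi(T,R)$ with $\Phi$ semialgebraic.

The left side is nondecreasing in $R$, and in $T$ by (P1). Apply Lemma 3, with $T=\lfloor e^a\rfloor$ and no dependence on $\kappa$. It gives a fan function with

$$\log\mathbb ES(W)=\Lambda(\log T,\log R)+O(\log\ell). \tag{10}$$

Jensen's inequality yields the upper bound in (5).

### B: The expected logarithm

Let $J_t\le J$ be the value of $J$ with the point $t\le T$ deleted. The deletion multiplies the integrand by $\sqrt{1-\sigma_t}$, where $\sigma_t=\langle\mathbf a_t,\mathbf H_1^{-1}\mathbf a_t\rangle$. Since $\sum_t\sigma_t\le d$, we have $\sum_t(1-J_t/J)\le d$.

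Lemma 4 and (P1) give $J/J_t\le\ell^C$. The inequality

$$\log s\le(1-1/s)(1+\log s),\qquad s\ge1, \tag{11}$$

then shows that $\sum_t\log(J/J_t)\le C\log\ell$.

The function $J_t$ does not depend on $\mathbf x_t$. The subadditivity of entropy, in the form of [18, Theorem 6.6], therefore gives

$$\mathbb E\Big[J\log\frac J{\mathbb EJ}\Big]\le\sum_t\mathbb E\Big[J\log\frac J{J_t}-(J-J_t)\Big]\le C(\log\ell)\,\mathbb EJ .$$

Let $\mathbb P^*$ be the law of the design tilted by $J/\mathbb EJ$. We have just bounded its relative entropy with respect to $\mathbb P$ by $C\log\ell$. The event $F=\{J\ge\mathbb EJ/2\}$ has $\mathbb P^*(F)\ge1/2$. The relative entropy is at least $\mathbb P^*(F)\log(1/\mathbb P(F))-\log2$. Hence $\mathbb P(F)\ge\ell^{-C_1}$ for a constant $C_1$.

Now let $R\le T^A$, so that $\ell=O(\log T)$. Divide the design into $\lceil\ell^{C_1+2}\rceil$ blocks of equal length $T'$, discarding the remainder. Except with probability $e^{-\ell^2}$, the event $F$ occurs for at least one block. In that case (P1), Lemma 4 and (10) give

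$$\log S(W)\ge\Lambda(\log T',\log R)-O(\log\ell)=\Lambda(\log T,\log R)-O(\log\log T).$$

This proves (5) and completes the proof of Theorem 1.

## V. Other Phase Diagrams

Here $\mathcal X$ is a finite union of disjoint intervals with the uniform distribution, and each interval has its own coordinate $x$. A parameter is confined to a compact interval by clipping it. We write $\asymp$ for equality up to constant factors, and put $\delta=T^{-1/2}$.

### A: Proof of Theorem 2

All scores will be bounded, so $\lambda$ is given by (4) with the ordinary $L^2$ distance.

Fix a rational $\beta\in(1/2,1)$, and let $g_u(x)=\max(|x|,u)^{\beta-1/2}$. For $a,a',u,u'\in[0,1]$, in $L^2[-3,3]$,

$$\begin{aligned}\|g_u(\cdot-a)-g_u(\cdot-a')\|&\asymp|a-a'|\max(|a-a'|,u)^{\beta-1},\\ \|g_u(\cdot-a)-g_{u'}(\cdot-a)\|&\le C|u-u'|^\beta.\end{aligned} \tag{12}$$

For the first estimate, put $M=\max(|a-a'|,u)$. The difference is $O(|a-a'|\max(|x-a|,M)^{\beta-3/2})$ everywhere, and it has this order when $x-\max(a,a')\in[M,2M]$. For the second, put $M'=\max(u,u')$. The difference is $O(|u-u'|M'^{\,\beta-3/2})$ and vanishes for $|x-a|>M'$.

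*Constants and sums.* The class $g_0(x-a)$ has $N\asymp\delta^{-1/\beta}$, so $\lambda=1/(2\beta)$. This can be any rational in $(1/2,1)$. Placing classes with independent parameters on disjoint intervals adds their diagrams. We can thus add any rational constant greater than $1$.

*Ramps.* Take parameters $s\in\mathbb R$ and $a_1,\dots,a_n\in[0,1]$, and put $u=(1+|s|)^{-q}$ with $q>0$ rational. Use the scores $g_u(x-a_i)$ on $n$ intervals and $g_0(x-u)$ on one more. By (12), the distance between two experts is of order

$$|u-u'|^\beta+\sum_i|a_i-a_i'|\max(|a_i-a_i'|,u)^{\beta-1}.$$

At distance $\delta$, the parameter $u$ is resolved to $\tau=\delta^{1/\beta}$, and each $a_i$ to $\delta\max(u,\tau)^{1-\beta}$. Suppose $k:=n(1-\beta)-1>0$. Summing over a grid of mesh $\tau$ in $u$ gives $N\asymp\delta^{-n-1/\beta}\max(R^{-q},\tau)^{-k}$. Hence

$$\lambda(\alpha)=\frac n2+\frac1{2\beta}+k\min\Big(\frac{q\alpha}2,\frac1{2\beta}\Big). \tag{13}$$

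The height $k/(2\beta)$ of this ramp equals any prescribed rational $h>0$ if $\beta=(n-1)/(n+2h)$ and $n$ is large. The choice of $q$ then places the breakpoint at any positive rational. Sums of ramps give every concave rational diagram, up to a constant.

*Maxima.* Given two bounded classes $f^{(1)},f^{(2)}$ on disjoint domains, introduce a parameter $t\in[-1,1]$. Use the scores $\max(t,0)f^{(1)}$ and $\max(-t,0)f^{(2)}$, and the constant score $t$ on a new interval. Up to constant factors in the resolution, the packing number is of order $\delta^{-1}\max(N^{(1)},N^{(2)})$. The new diagram is $\max(\lambda^{(1)},\lambda^{(2)})+1/2$.

Finally, extend each affine piece of $\psi$ by a constant to its right, and with the largest slope of $\psi$ to its left. Each extension is a concave rational diagram lying below $\psi$, and their maximum is $\psi$. Equalizing the additive constants before taking each maximum proves the theorem. □

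### B: Proof of Theorem 3

Take a ramp class with $q=1$ and $k\ge24$, and let $\lambda_1$ be its final value in (13). Add two parameters $v,b$ and two intervals, carrying the scores

$$-|v|\qquad\text{and}\qquad-\sqrt2\,|v|\min\big(1,|x-b|/u^{12}\big).$$

Since $0\le\log S_\infty\le C\log T$, it suffices to estimate $S_\infty$ with probability $1-o(1)$. For the ramp class, both bounds of Section III hold with this probability up to factors $T^{o(1)}$. For the upper bound this follows from (8), Markov's inequality and Lemma 1.

For $u\ge T^{-1/4}$, the ramp contributes at most $T^{\lambda_1-k/4+o(1)}$ by (13). The two new intervals involve three parameters, so they contribute $O(T^6)$ by Lemma 1. This range contributes at most $T^{\lambda_1+o(1)}$ in total.

For $u<T^{-1/4}$, the ramp must therefore contribute $T^{\lambda_1+o(1)}$. With probability $1-o(1)$, each interval contains $\Theta(T)$ design points, and all points are more than $2T^{-3}$ apart. The scores on the last interval then equal $-\sqrt2|v|$, except at one freely chosen point, where the score may be raised to any value up to $0$. This set of score vectors does not depend on $u$. So the Shtarkov sum factors as $T^{\lambda_1+o(1)}S'$, where $S'$ belongs to the two new intervals.

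To bound $S'$ from above, we may assume $0\le v\le\log T$, by (P2). Consider $v\in[j,j+1]$, first with no exceptional point. We have $\sup_vP_v\le P_j+\int_j^{j+1}|\partial_vP_v|\,dv$, and the Fisher information is $O(Te^{-j})$. So the Shtarkov sum is $O(1+\sqrt{Te^{-j}})$.

The exceptional point multiplies each likelihood by $O(e^{\sqrt2j})$. Alternatively, fixing its position and using (P1) costs a factor of at most $2T$. Writing $j=\gamma\log T$, we find

$$\frac{\log S'}{\log T}\le\max_{0\le\gamma\le1}\Big[\frac{1-\gamma}2+\min(1,\sqrt2\gamma)\Big]+o(1)=\frac32-\frac{\sqrt2}4+o(1).$$

For the lower bound, restrict $v$ to within $1$ of $(\log T)/\sqrt2$. On the last interval there are $\Theta(T)$ label patterns with a single $+1$. For every such $v$, each pattern has likelihood at least $c$ for a suitable $b$. On the other interval, the Bernoulli family has Shtarkov sum at least $c\sqrt{T^{1-1/\sqrt2}}$, by Stirling's formula. The product matches the upper bound. □

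## VI. Conclusion

The linear dependence on $\alpha$ found in [2] is an instance of a general law. With label noise, every continuous semialgebraic class has a rational diagram, and every rational diagram occurs up to a constant. Noiseless logistic regression obeys the law for every semialgebraic feature map. General noiseless classes need not: a feature of negligible probability can be placed on a single design point, and its value then depends on the tail of the link function.

Three questions remain open. Does $\bar r_T^{\,\varepsilon}/\log T$ converge for every noiseless semialgebraic class and every $\alpha$? Do the diagrams in parts (i) and (ii) of Theorem 1 always coincide for linear scores? Can the error in (3) be refined to a multiple of $\log\log T$ plus $O(1)$?

## Appendix A
## Proof of Lemma 1

We use the following standard facts throughout the paper [19].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic, and they decompose into finitely many cells.
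- A semialgebraic function satisfies a nonzero polynomial equation, and it is continuous outside the zero set of a nonzero polynomial.
- A semialgebraic image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero.
- A countable semialgebraic subset of $\mathbb R$ is finite.
- Any $n$ members of a fixed semialgebraic family of subsets of $\mathbb R^d$ determine $O(n^d)$ membership patterns.

The vector $(\lfloor Th_{\mathbf w}(\mathbf x_t)\rfloor)_{t\le T}$ is determined by $O(T^2)$ threshold conditions on the scores. It therefore takes $O(T^{2d})$ values, and (P2) gives the first claim.

For the second, let $U_t$ be independent and uniform on $[0,1]$. Call the numbers $(j+U_t)/T$, $|j|\le T^2$, the *levels* of $t$. They divide $\mathbb R$ into closed intervals, on each of which (1) varies by $O(1/T)$.

Given $\mathbf w$, choose for each $t$ such an interval containing $f_{\mathbf w}(\mathbf x_t)$. Let $\mathbf v$ have minimum norm in the closed set of weights whose scores lie in all the chosen intervals. By (P2) it suffices to show that, with probability at least $1-1/T$, every such $\mathbf v$ satisfies $\|\mathbf v\|\le T^{C_0}$.

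Let $I$ be the set of $t$ for which $f_{\mathbf v}(\mathbf x_t)$ equals a level $l_t$. By the third fact, almost surely $|I|\le d$ for all $\mathbf v$. By continuity, $\mathbf v$ is a local minimizer of the norm on

$$\{\mathbf u:f_{\mathbf u}(\mathbf x_t)=l_t\text{ for }t\in I\}.$$

Each local minimum value is the minimum over the intersection of this set with a rational ball. These values thus form a countable semialgebraic set, which is finite. Their maximum, taken to be $0$ if there are none, is a semialgebraic function $G_{|I|}$ of $\mathbf s=(\mathbf x_t,l_t)_{t\in I}$. We have $\|\mathbf v\|\le G_{|I|}(\mathbf s)$.

Let $Q\not\equiv0$ be the leading coefficient of a polynomial equation for $G_{|I|}$. Cauchy's root bound gives

$$G_{|I|}(\mathbf s)\le C(1+\|\mathbf s\|)^C/|Q(\mathbf s)|.$$

For $\tau\le1$, the set $\{\|\mathbf s\|_\infty\le2T,\ |Q(\mathbf s)|\le\tau\}$ has volume at most $T^C\tau^c$. This follows by induction on the number of variables: either the leading coefficient in the last variable has modulus at most $\sqrt\tau$, or that variable is within $\tau^c$ of a complex root.

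There are at most $T^C$ choices of $I$ and of the indices of the levels. For each choice, $\mathbf s$ has density at most $CT^d$. The failure probability is thus at most $T^{C-cC_0}$, which is below $1/T$ for large $C_0$. □

## Appendix B
## Proof of Lemmas 2 and 3

We use the preparation theorem [20] in the following form. For a semialgebraic function $g(\mathbf a,s)$ with $s\in\mathbb R$, the domain can be partitioned into finitely many semialgebraic sets, on each of which

$$g(\mathbf a,s)=|s-\omega(\mathbf a)|^q\,A(\mathbf a)\,U(\mathbf a,s),\qquad s\ne\omega(\mathbf a),\qquad\tfrac12<U<\tfrac32.$$

Here $q$ is rational and $\omega,A,U$ are semialgebraic.

*Proof of Lemma 2.* Let $\mathbf s\in\mathbb R^k$. Adding $(2H)^{-k}/H$ to $g$ on $[-H,H]^k$ at most doubles the integral. After rescaling and replacing $H$ by a power, we may assume that the domain is $[0,1]^k$ and that $1/H\le g\le H$.

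Let $k=1$, and refine the partition above into cells. On a cell whose fibers are intervals, $|s-\omega|$ ranges over an interval $(s_0,s_1)$ with endpoints semialgebraic in $\mathbf a$. The integral over the fiber is within a constant factor of $A\int_{s_0}^{s_1}r^q\,dr$.

This expression is semialgebraic unless $q=-1$. In that case the bounds on $g$ force $s_1/s_0\le3H^2$, and (11) gives

$$1-s_0/s_1\le\log(s_1/s_0)\le C(1-s_0/s_1)\log H.$$

Summing over the cells proves the case $k=1$. The resulting function lies between $H^{-C}$ and $H^C$, so we can integrate the variables one at a time. □

*Proof of Lemma 3.* The function $\Phi(T,R,K)$ satisfies a nonzero polynomial equation

$$\sum_{i,j,l}c_{ijl}(K)\,T^iR^j\Phi^l=0.$$

For $\kappa\ge\kappa_0$, each coefficient that is not identically zero satisfies $\big|\log|c_{ijl}(e^\kappa)|\big|\le C\kappa$. The two largest terms of a vanishing sum have comparable moduli. So at every point there are two distinct exponent triples with

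$$|(i-i')a+(j-j')b+(l-l')\varphi|\le C_1\kappa.$$

If $l\ne l'$, this says that $\varphi$ is within $C_1\kappa$ of a member of a finite set $\mathcal L$ of rational linear forms in $(a,b)$. If $l=l'$, it says that $|\nu(a,b)|\le C_1\kappa$ for a member $\nu$ of a finite set $\mathcal M$ of nonzero rational forms.

The discontinuities of $\Phi$ lie in the zero set of a nonzero polynomial. By the same argument, they also lie in strips $|\nu|\le C_1\kappa$, after enlarging $\mathcal M$ and $C_1$. Add to $\mathcal M$ the forms $a$ and $b$, and all differences of distinct members of $\mathcal L$.

The zero lines of the forms in $\mathcal M$ cut the quadrant into open sectors. For a sector $\Sigma$, the set

$$\Sigma^*=\{(a,b,\kappa):(a,b)\in\Sigma,\ \kappa\ge\kappa_0,\ |\nu(a,b)|>3C_1\kappa\text{ for all }\nu\in\mathcal M\}$$

is convex. On it, $\varphi$ is continuous and is within $C_1\kappa$ of exactly one member of $\mathcal L$. By connectedness, this member is the same throughout $\Sigma^*$. Define $\Lambda$ on $\Sigma$ to be this form.

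Now fix large $a,b,\kappa$, and put $D=C_2(\kappa+\log(a+b))$ with $C_2$ large. Finitely many strips of width $O(\kappa)$ cannot cover the square $[a+D,a+2D]\times[b,b+D]$. The square therefore contains a point $(a_+,b_+)$ with $(a_+,b_+,\kappa)$ in some $\Sigma^*$. Likewise, $[a-C_2,a]\times[b-C_2,b]$ contains a point $(a_-,b_-)$ with $(a_-,b_-,\kappa_0)$ in some $\Sigma^*$. The hypothesis and the monotonicity of $n$ give

$$\Lambda(a_-,b_-)-O(D)\le n(a,b,\kappa)\le\Lambda(a_+,b_+)+O(D). \tag{14}$$

In particular, $\Lambda(a,b)=\lim_{t\to\infty}n(ta,tb,\kappa_0)/t$ on each open sector. So $\Lambda$ is nondecreasing on the union of the sectors, as well as homogeneous.

If two points approach the same point of the open quadrant, each is coordinatewise at most $1+o(1)$ times the other. The forms on adjacent sectors must therefore agree on their common ray. Thus $\Lambda$ extends to a fan function, and its Lipschitz property turns (14) into the claim. □

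## Appendix C
## Proof of Lemmas 4 and 5

Since $\mathbf H_K(\mathbf w)=\mathbf H_1(\mathbf w/K)$, we have

$$\int_{KW}\sqrt{\det\mathbf H_K}\,d\mathbf w=K^dJ. \tag{15}$$

*Proof of Lemma 4, upper bound.* Put $K=\log T$ and $r=\ell^{-3}$. Measure the distance between two weights by the Euclidean distance between their clipped score vectors $([\langle\mathbf w,\mathbf z_t\rangle]_K)_t$.

Starting from any $\mathbf w_0\in W$, we construct a sequence $\mathbf w_j$. Define

$$I_j=\{t:|\langle\mathbf w_j,\mathbf z_t\rangle|\le K+j+1\},\qquad\mathbf M_j=\sum_{t\in I_j}\mathbf z_t\otimes\mathbf z_t,$$

and let $\mathcal E_j=\mathbf w_j+\{\mathbf v:\langle\mathbf v,\mathbf M_j\mathbf v\rangle\le r^2\}$. Stop if all scores with $t\notin I_j$ have modulus greater than $K$ throughout $\mathcal E_j$. Otherwise, move from $\mathbf w_j$ along a segment in $\mathcal E_j$ to the first point $\mathbf w_{j+1}$ at which one of these scores has modulus $K$.

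That score has changed by more than $1$, so $\langle\mathbf z_t,\mathbf M_j^{-1}\mathbf z_t\rangle\ge1$. Also $I_{j+1}\supseteq I_j\cup\{t\}$. Hence $\det\mathbf M_{j+1}\ge2\det\mathbf M_j$. Since $R^{-2d}\le\det\mathbf M_j\le(CT)^d$, the construction stops after $O(\ell)$ steps.

Each step moves the clipped score vector by at most $r$. So the whole final ellipsoid $\mathcal E_j$ lies within distance $C\ell r$ of $\mathbf w_0$. With $K'=C\ell$, this ellipsoid lies in $K'W$, and $\mathbf H_{K'}\succeq\mathbf M_j$ on it. The integral of $\sqrt{\det\mathbf H_{K'}}$ over it is therefore at least $cr^d$. By (15), a maximal $2C\ell r$-separated subset of $W$ has at most $\ell^CJ$ elements.

By (P2), we may replace the class by its clipped version, and then by a grid of $(CTR)^d$ weights. Apply (P3) with $\tau=1$, mapping each grid point to a nearest point of the separated set. The log-likelihood ratio is a sum of independent terms whose squared bounds add up to $O(\ell^{-4})$, and its mean is $O(\ell^{-4})$. By Hoeffding's inequality, each probability in (P3) is at most $e^{-c\ell^4}$. Hence $S(W)\le\ell^CJ$.

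*Lower bound.* We use the description of a piecewise linear minimizer by its active constraints, as in the theory of regression quantiles [21].

Code the labels by $y_t\in\{0,1\}$. Let $\xi_t$ be independent with distribution function $p$, and let $\mathbf g$ be an independent centered Gaussian vector with covariance $R^{-2}\mathbf I$. Consider the convex function

$$L_y(\mathbf w)=\langle\mathbf g,\mathbf w\rangle+\sum_t\big(\max(\langle\mathbf w,\mathbf z_t\rangle-\xi_t,0)-y_t\langle\mathbf w,\mathbf z_t\rangle\big).$$

Let $I$ range over the sets of $d$ indices with $\Delta_I:=|\det(\mathbf z_t)_{t\in I}|>0$. Let $\mathbf w_I$ solve $\langle\mathbf w,\mathbf z_t\rangle=\xi_t$ for $t\in I$. Almost surely these points are distinct, and

$$\partial L_y(\mathbf w_I)=\mathbf G+\sum_{t\in I}[-y_t,1-y_t]\,\mathbf z_t,\qquad\mathbf G=\mathbf g+\sum_{t\notin I}(y_t'-y_t)\mathbf z_t,$$

where $y_t'=\mathbf 1\{\xi_t<\langle\mathbf w_I,\mathbf z_t\rangle\}$. If $\mathbf 0$ is interior to this subdifferential, then $\mathbf w_I$ is the unique minimizer of $L_y$. For each $y$ this happens for at most one $I$. Consequently

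$$S(W)\ge\sum_I\mathbb E_{\xi,\mathbf g}\sum_yP_{\mathbf w_I}(y)\,\mathbf 1\{\mathbf w_I\in W,\ \mathbf 0\in\operatorname{int}\partial L_y(\mathbf w_I)\}. \tag{16}$$

Condition on $\mathbf w_I=\mathbf w\in W$, and keep only those $\mathbf w$ with $|\langle\mathbf w,\mathbf z_t\rangle|\le1$ for $t\in I$. There the density of $\mathbf w_I$ is at least $c\Delta_I$.

Regard $y$ as drawn from $P_{\mathbf w}$. Each value of $(y_t)_{t\in I}$ has probability at least $c$. The corresponding $2^d$ parallelepipeds tile $\Pi=\sum_{t\in I}[-1,1]\mathbf z_t$, and $\mathbf G$ has a density. So the event in (16) has conditional probability at least $c\,\mathbb P(\mathbf G\in\Pi)$.

For $t\notin I$, the variable $y_t'$ is an independent copy of $y_t$. Thus $\mathbf G$ is distributed as $\mathbf G_1-\mathbf G_2$, with $\mathbf G_1,\mathbf G_2$ centered and i.i.d. Since $p'(s)\le e^{-|s|}$, their covariance is at most $C\mathbf H_{2\ell}(\mathbf w)$.

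For large $C$, the ellipsoid $\{\mathbf s:\langle\mathbf s,\mathbf H_{2\ell}^{-1}\mathbf s\rangle\le C\}$ contains $\Pi$, and it contains $\mathbf G_1$ with probability at least $1/2$. Tile $\mathbb R^d$ by translates of $\Pi/2$. At most $C\sqrt{\det\mathbf H_{2\ell}}/\Delta_I$ tiles meet the ellipsoid. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathbf G\in\Pi)\ge\mathbb P(\mathbf G_1,\mathbf G_2\text{ lie in the same tile})\ge\frac{c\Delta_I}{\sqrt{\det\mathbf H_{2\ell}}}.$$

Summing over $I$ with the Cauchy–Binet formula, and then using the Cauchy–Schwarz inequality and (15), we obtain

$$S(W)\ge c\int_W\frac{\det\mathbf H_1}{\sqrt{\det\mathbf H_{2\ell}}}\,d\mathbf w\ge\frac{cJ^2}{(2\ell)^dJ}.\qquad\square$$

*Proof of Lemma 5.* The product in the lemma is invariant under linear changes of coordinates. By John's theorem we may assume that $O_{\mathbf w}$ lies between the balls of radii $1$ and $\sqrt d$. Then

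$$\sum_t\mathbb E\theta(\|\mathbf a_t\|)\le C,\qquad\sum_t\mathbb E\theta(\langle\mathbf v,\mathbf a_t\rangle)\ge c\quad\text{for all unit vectors }\mathbf v. \tag{17}$$

For the upper bound, put $Y=1+\sum_t\min(\|\mathbf a_t\|^2,1)$. Then $\mathbf H_1\preceq Y\mathbf I+\sum_{\|\mathbf a_t\|>1}\mathbf a_t\otimes\mathbf a_t$. The Cauchy–Binet formula and Hadamard's inequality give

$$\sqrt{\det\mathbf H_1}\le Y^{d/2}\sum_{|I|\le d}\prod_{t\in I}\|\mathbf a_t\|\mathbf 1\{\|\mathbf a_t\|>1\}.$$

The indices in $I$ contribute at most $d$ to $Y$. The rest of $Y$ is independent of them and has bounded moments, by (17). Using (17) again, the expectation of the right side is at most $C$.

For the lower bound, we first note that independent variables $s_t$ satisfy

$$\mathbb E\Big(\sum_ts_t^2\Big)^{1/2}\ge c\min\Big(1,\sum_t\mathbb E\theta(s_t)\Big). \tag{18}$$

Indeed, suppose the left side is at most $1/2$. Then each event $\{\sum_{u\ne t}s_u^2\le1\}$ has probability at least $1/2$ and is independent of $s_t$. Writing the square root as $\sum_ts_t^2/(\sum_us_u^2)^{1/2}$, we see that its expectation is at least $\frac12\sum_t\mathbb E[s_t^2/\sqrt{1+s_t^2}]$. This gives (18).

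Take $d$ disjoint blocks of $\lfloor T/d\rfloor$ design points, and include the $d$ appended vectors in each. Let $\mathbf G_i=\sum_{t\in\text{block }i}\gamma_{it}\mathbf a_t$, with independent standard normal $\gamma_{it}$. The vectors $\mathbf G_i$ are independent. By (17) and (18), $\mathbb E|\langle\mathbf G_i,\mathbf v\rangle|\ge c$ for every unit vector $\mathbf v$.

Choosing $\mathbf v$ orthogonal to $\mathbf G_1,\dots,\mathbf G_{i-1}$ and conditioning successively, we get $\mathbb E|\det(\mathbf G_1,\dots,\mathbf G_d)|\ge c^d$. Given the design, each $\mathbf G_i$ has covariance at most $\mathbf H_1$. By Hadamard's inequality, the same expectation is at most $d^{d/2}\,\mathbb E\sqrt{\det\mathbf H_1}$. □
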